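# The entanglement profiles of a definable set over finite fields of large characteristic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-empty definable set over $\mathbb F_q$ determines a quantum state, the uniform superposition of its points, and a $0/1$ incidence matrix for each bipartition of the coordinates. We prove two estimates of Lang–Weil type, valid when the characteristic is large in terms of the defining formula. The rank of the incidence matrix over $\mathbb Q$ is within a constant factor of an integer power of $q$. The entanglement entropy is $s\log q+O(1)$, where $s$ is one of finitely many rational numbers and is periodic in the extension degree. For an absolutely irreducible variety over $\mathbb Q$, the number $s$ is read off the singular support of its intersection complex. If the variety is also smooth, both exponents are given by the algebraic matroid of its conormal bundle.

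## 1. Introduction

Let $X\subseteq\mathbb F_q^N$ be a non-empty set of tuples indexed by a finite set $N$. Every $I\subseteq N$, with complement $J$, turns the indicator function of $X$ into a matrix $M_I(X)$ with rows $\mathbb F_q^I$ and columns $\mathbb F_q^J$. Its singular values describe the entanglement between the parties $I$ and $J$ in the state $|X|^{-1/2}\sum_{a\in X}|a\rangle$. Two numbers summarize them:

- The *Schmidt rank* is the rank of $M_I(X)$ over $\mathbb Q$. In combinatorial terms, it is the rank of the incidence relation $X$.
- The *entanglement entropy* $S_X(I)$ is the Shannon entropy of the squared singular values, scaled to have sum one.

We call $S_X\colon 2^N\to\mathbb R$ the *entanglement profile* of $X$. It is the quantum counterpart of the entropy profile of the uniform distribution on $X$.

The classical profile is well understood when $X$ comes from algebra. Matúš [Mat] showed that for an irreducible variety its leading term, along suitable fields, is the algebraic matroid. Boege [Boe] treated all sets definable in the language of rings. He found finitely many asymptotic profiles, which recur periodically in the extension degree. His proof counts the points in the fibers of a projection, using the theorem of Chatzidakis, van den Dries and Macintyre [CDM] that a definable set has about $\mu q^d$ points.

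Point counts do not directly give the rank or the entanglement entropy. They give the moments $\operatorname{tr}(M^\dagger M)^k$, but for $k\ge2$ these may be dominated by a few large singular values. For the Paley graph, all Rényi entropies of integer order $k\ge 2$ are bounded, whereas the entanglement entropy is $\frac12\log q+O(1)$. The rank depends on the smallest non-zero singular values, and there is no evident reason why it should follow a power law.

This paper estimates both quantities for every definable set, provided that the characteristic exceeds a bound depending only on the formula. Theorem 3.6 states that
$$\operatorname{rk}M_I(X)\asymp q^{d}\qquad\text{and}\qquad S_X(I)=s\log q+O(1),$$
uniformly in the parameters of the formula. Here $d$ is an integer, and $s$ is a rational number of bounded denominator which is periodic in the extension degree. For an absolutely irreducible variety $V$ over $\mathbb Q$, Corollary 3.7 gives
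$$s=\dim\pi_I\big(\mathrm{SS}(\mathrm{IC}_V)\big)-|I|,$$
where $\mathrm{SS}(\mathrm{IC}_V)\subseteq T^*\mathbb A^N$ is the singular support of the intersection complex and $\pi_I$ projects to $T^*\mathbb A^I$. If $V$ is smooth, this support is the conormal bundle and $d=s$. This is a quantum version of Matúš's theorem. We prove nothing in small characteristic, and our constants are not effective.

The closest earlier results either use a group or concern only the top of the spectrum.

1. Linear subspaces give stabilizer states, whose entropies are known exactly [GW, LMRW].
2. For relations invariant under a commutative group, the singular values are the moduli of exponential sums. Their sizes are governed by the stratification theorems of [KL, FK, FFK].
3. Invariant relations on flag varieties are governed by Hecke algebras and Lusztig's theory of cells [Lus].
4. For a general definable relation, Tao's algebraic regularity lemma [Tao] splits off a part of bounded rank and bounds the norm of the remainder.

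The spectra of general matrices of this kind are also discussed by Kontsevich [Kon].

Our proof carries three of Lusztig's ideas over to a setting without a group: the $a$-function, the distinguished involutions, and the cyclic symmetry of leading structure constants. In this generality, convolution does not preserve purity, which is the source of positivity in his theory. Microlocal estimates recover positivity in the leading order, and that turns out to be enough. The step from approximate to exact rank is the determinant argument of Lück [Lüc].

Section 2 collects the background and works through an example which shows the role of singularities. Section 3 proves the results. Section 4 discusses their limits.

## 2. Entanglement and geometric configurations

Throughout, $n=|N|$ and logarithms have a fixed base.

### 2.1. Singular values and entropy

We write $\|A\|_r$ for the $\ell^r$-norm of the singular values of a complex matrix $A$. Then $\|AB\|_2\le\|A\|_4\|B\|_4$ and $\|A\|_1\le\sqrt{\operatorname{rk}A}\,\|A\|_2$. A non-zero matrix defines the state $\rho_A=A^\dagger A/\|A\|_2^2$, and $\|\rho_A-\rho_B\|_1=O(\|A-B\|_2/\|A\|_2)$. With $S(\rho)=-\operatorname{tr}\rho\log\rho$ we have $S_X(I)=S(\rho_{M_I(X)})$. We use three standard facts [NC, Chapter 11].

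- **(E1)** $-\log\operatorname{tr}\rho^2\le S(\rho)\le\log\operatorname{rk}\rho$.
- **(E2)** The entropy of a mixture of $k$ states differs from the weighted mean of their entropies by at most $\log k$.
- **(E3)** In dimension $D$, Fannes' inequality gives $|S(\rho)-S(\rho')|\le\|\rho-\rho'\|_1\log D+O(1)$.

### 2.2. Perverse sheaves and trace functions

Complexes are bounded and algebraically constructible, functors are derived, and $\mathbb D$ is Verdier duality. We fix an isomorphism $\overline{\mathbb Q}_\ell\cong\mathbb C$. The *constituents* of a complex $K$ are the simple subquotients of its perverse cohomology sheaves ${}^pH^m(K)$, taken over an algebraically closed base field. The condition $K\in{}^pD^{\le m}$ means that $\dim\operatorname{supp}\mathcal H^k(K)\le m-k$ for all $k$.

On a smooth complex variety, $K$ has a *singular support* $\mathrm{SS}(K)$ in the cotangent bundle. We need the following results from [KS].

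- **(S1)** $\mathrm{SS}(K)$ is a finite union of conormal varieties of subvarieties of the closed support of $K$. In particular it is Lagrangian. It equals $\mathrm{SS}(\mathbb DK)$, and it is the union of the singular supports of the constituents of $K$ (Sections 8.5, 8.6 and 10.3).
- **(S2)** The singular support of a smooth pullback or a proper direct image is contained in the image of $\mathrm{SS}(K)$ under the cotangent correspondence (5.4.5, 5.4.4). Every covector in $\mathrm{SS}(K\otimes K')$ is a limit of sums of a covector in $\mathrm{SS}(K)$ and one in $\mathrm{SS}(K')$, whose base points converge to its base point (6.4.5). The same holds for the extension by zero of $K$ from an open set with smooth real boundary, with the zero section and the conormals of the boundary in place of $\mathrm{SS}(K')$ (6.3.1).
- **(S3)** Let $\iota\colon Z\to Y$ be a smooth closed subvariety of codimension $c$, and let $P$ be perverse on $Y$. The microlocalization $\mu_Z(P)[c]$ is perverse on the conormal bundle $T_Z^*Y$ and is supported in $\mathrm{SS}(P)$. Moreover $R\Gamma(T_Z^*Y,\mu_ZP)=R\Gamma(Z,\iota^!P)$ (4.3.2, 5.4.10 and Section 10.3).

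Over $\mathbb F_q$, a mixed complex $K$ has a trace function $t_K$. The operations $f^*$, $\otimes$ and $f_!$ correspond to pullback, product and summation along fibers. They preserve the property of having weights $\le0$, and for such a complex ${}^pH^m(K)$ has weights $\le m$ [Del; BBD, Section 5].

A *model* of a simple perverse sheaf $P$ over $\overline{\mathbb F}_q$ is a descent to $\mathbb F_q$ which is pure of weight zero. Its trace function $t_P$ is unique up to a factor of modulus one. Simple mixed perverse sheaves are pure, and their trace function vanishes unless they are geometrically simple [BBD, 5.3.4, 5.3.9]. Therefore
$$t_K=\sum_P c_P\,t_P,\tag{1}$$
where $P$ runs over the constituents which have a model. The coefficient $c_P$ is a sum with one term $(-1)^m\alpha$ for each occurrence of $P$ in ${}^pH^m(K)$. Here $|\alpha|=q^{w/2}$, and the integer $w$ is the weight of that occurrence.

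For a model $P$ we have $t_{\mathbb DP}=\overline{t_P}$ [Kat, Lemma 1.8.1]. The group $H^m_c(P\otimes\mathbb DQ)$ is dual to $\operatorname{Ext}^{-m}(P,Q)$ and has weights $\le m$. This gives the orthogonality relation
$$\sum_a t_P(a)\overline{t_Q(a)}=\delta_{PQ}+O(q^{-1/2}),\tag{2}$$
where the implied constant is the total dimension of $H_c^*(P\otimes\mathbb DQ)$.

The two settings are linked by specialization [BBD, Sections 6.1 and 6.2]. It applies to simple perverse sheaves *of geometric origin*. This class contains the intersection complexes of irreducible local systems with finite monodromy, and it is closed under taking constituents of the results of the standard operations.

- **(Sp)** Fix finitely many such sheaves on complex varieties, and finitely many complexes built from them by $f^*$, $f_!$, $\otimes$ and $\mathbb D$. There is a finitely generated ring $\mathcal O\subseteq\mathbb C$ such that these data and their constituents specialize along every homomorphism $\mathcal O\to\overline{\mathbb F}_p$. Specialization respects the listed operations, perverse cohomology and multiplicities. Non-isomorphic simple sheaves remain simple and non-isomorphic. Sheaves attached to a finite étale cover specialize to those attached to the reduced cover.

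### 2.3. The quadric cone

Let $q$ be odd and let $\omega$ be a non-degenerate quadratic form in $k\ge3$ variables, with dual form $\omega^*$. Consider the relation $\omega(x-y)=0$ on $\mathbb F_q^k\times\mathbb F_q^k$. Additive characters diagonalize its matrix. The frequency $u=0$ carries a share $O(1/q)$ of the sum of squared singular values. For $u\ne0$, a Gauss sum computation gives the singular values:

| | $\omega^*(u)\neq0$ | $\omega^*(u)=0$ |
|---|---|---|
| $k$ odd | $q^{(k-1)/2}$ | $0$ |
| $k$ even | $q^{k/2-1}$ | $q^{k/2-1}(q-1)$ |

The rank is of order $q^k$ in both cases. Up to $O(1)$, the entropy is $k\log q$ for odd $k$ and $(k-1)\log q$ for even $k$.

The smooth points of the variety do not see this parity: for every $k$, their conormal vectors project onto the hypersurface $\omega^*(u)=0$ in $T^*\mathbb A^k$. A general formula must therefore take the singular locus into account, although that locus contains a vanishing share of the points.

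## 3. Estimating entanglement profiles of a definable set

The plan is to expand an incidence matrix as in (1) and to show that each summand has about $q^j$ significant singular values, for an integer $j$ defined geometrically.

### 3.1. The level of a kernel

In this subsection the base field is $\mathbb C$.

**Definition 3.1.** A *kernel* is a complex $K$ on a product $\mathbb A^a\times\mathbb A^b$. Its *level* is
$$\lambda(K)=\dim\operatorname{pr}_1(\mathrm{SS}(K))-a,$$
where $\operatorname{pr}_1$ projects to $T^*\mathbb A^a$, and $\lambda(0)=-\infty$. Its *adjoint* $K^*$ is $\mathbb DK$ with the two factors exchanged. Its *composition* with a kernel $K'$ on $\mathbb A^b\times\mathbb A^c$ is $K\circ K'=p_{13!}(p_{12}^*K\otimes p_{23}^*K')$.

By (S1), the level of $K$ is the largest level of a constituent.

**Lemma 3.2.** *Let $K,K'$ be non-zero kernels and $P,Q$ perverse kernels, composable where required.*

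1. *$\lambda(K)=\dim\operatorname{pr}_2(\mathrm{SS}(K))-b$. Moreover $0\le\lambda(K)\le\min(a,b)$ and $\lambda(K^*)=\lambda(K)$.*
2. *$\lambda(K\circ K')\le\min(\lambda(K),\lambda(K'))$.*
3. *$\lambda({}^pH^m(P\circ Q))\le-m$ for all $m$.*
4. *If $P$ lives on $\mathbb A^a\times\mathbb A^a$, with diagonal $\Delta$, then $H_c^m(\Delta,P)=0$ for $m>\lambda(P)$.*

*Proof.* (1) Let $\Lambda\subseteq W_1\oplus W_2$ be a Lagrangian subspace in a sum of symplectic spaces of dimensions $2a$ and $2b$. Then $\operatorname{pr}_1\Lambda$ is the orthogonal complement in $W_1$ of the isotropic space $\Lambda\cap W_1$. Hence
$$a\le\dim\operatorname{pr}_1\Lambda=2a-(a+b-\dim\operatorname{pr}_2\Lambda).$$
Apply this to a general tangent space of each component of $\mathrm{SS}(K)$.

(2) Let $\Sigma$ be the closure of $\operatorname{pr}_1(\mathrm{SS}(K))$. The first component of a covector in $\mathrm{SS}(p_{12}^*K)$ lies in $\Sigma$. That of a covector in $\mathrm{SS}(p_{23}^*K')$ lies in the zero section. By (S2), the first components for the tensor product lie in $\Sigma$.

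Identify $\mathbb C^b$ with an open ball in $\mathbb R^{2b}$ by a diffeomorphism. Then $p_{13!}$ is an extension by zero followed by a direct image which is proper on the support. The conormals of the boundary have first component zero, so (S2) gives $\operatorname{pr}_1(\mathrm{SS}(K\circ K'))\subseteq\Sigma$. This proves the bound by $\lambda(K)$. The other bound follows symmetrically from (1).

(3) We first prove the following claim by induction on $k\ge0$.

*Suppose that $K$ vanishes outside $\mathbb A^a\times Y$, where $\dim Y\le k$, and that $G=p_{12}^*K\otimes p_{23}^*Q$ lies in ${}^pD^{\le-k}$. Then $\lambda({}^pH^m(K\circ Q))\le-m$ for all $m$.*

The set $\operatorname{pr}_2(\mathrm{SS}(K))$ lies over $\overline Y$, so $\lambda(K)\le k$. By (2), this settles all $m\le-k$.

Let $m>-k$, and extend $G$ by zero to $\overline G$ on $\mathbb A^a\times\mathbb P^b\times\mathbb A^c$. Take a general hyperplane $H\subseteq\mathbb P^b$. Let $\iota$ be the inclusion of its preimage and $u$ the inclusion of the complement. By Bertini's theorem, $\iota$ is transversal to a Whitney stratification for $\overline G$, so $\iota^!\overline G\cong\iota^*\overline G[-2]$. Push the triangle
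$$\iota_*\iota^!\overline G\to\overline G\to u_*u^*\overline G$$
forward to $\mathbb A^a\times\mathbb A^c$. Since $\mathbb P^b\setminus H$ is affine, the third term lands in ${}^pD^{\le-k}$ by Artin's vanishing theorem [BBD, 4.1.1]. Thus ${}^pH^m(K\circ Q)$ is a quotient of ${}^pH^m(K_H\circ Q)$, where $K_H$ is $K[-2]$ restricted to the preimage of $H$ and extended by zero.

If $k=0$, then $K_H=0$. Otherwise, intersecting with $H$ lowers the dimension of $Y$ and of the support of every cohomology sheaf of $G$. So $K_H$ satisfies the hypotheses for $k-1$, and the claim follows.

Now stratify $\mathbb A^b$ by irreducible locally closed sets $Y$ over which each $\operatorname{supp}\mathcal H^r(P)$ has constant fiber dimension. This fiber dimension is at most $-r-\dim Y$. Over $Y$, the support of $p_{12}^*\mathcal H^r(P)\otimes p_{23}^*\mathcal H^{r'}(Q)$ then has dimension at most $-r-r'-\dim Y$. Hence the claim applies, with $k=\dim Y$, to the restriction of $P$ to $\mathbb A^a\times Y$ extended by zero. As $P$ is an iterated extension of these complexes, (3) follows.

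(4) The projection $\operatorname{pr}_1$ is injective on the conormal bundle of $\Delta$. By (S3), the perverse sheaf $\mu_\Delta(\mathbb DP)[a]$ therefore has support of dimension at most $a+\lambda(P)$. So the cohomology sheaves of $\mu_\Delta(\mathbb DP)$ vanish in degrees below $-\lambda(P)$, and so does its hypercohomology. By (S3), its hypercohomology in degree $-m$ is dual to $H_c^m(\Delta,P)$. ∎

### 3.2. Reduction and structure constants

Uniform constants will come from a compactness argument, so we work along a sequence of fields.

**Convention.** Fix finite fields $\mathbb F_{q_i}$ whose characteristics tend to infinity, and a non-principal ultrafilter on the indices. Identify the ultraproduct of the fields $\overline{\mathbb F}_{q_i}$ with $\mathbb C$. Statements are meant for almost all $i$ in the sense of the ultrafilter. Implied constants may depend on the kernels involved, but not on $i$. We drop the index and put $v=\sqrt q$.

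Let $\mathcal S$ be a countable set of simple perverse kernels of geometric origin which is closed under adjoints and under taking constituents of compositions. Any finite set of such kernels lies in such an $\mathcal S$.

A finitely generated subring of $\mathbb C$ maps to $\overline{\mathbb F}_{q_i}$ for almost all $i$. Exhaust $\mathcal S$, and the complexes formed from it below, by an increasing sequence of finite collections. For each $i$, apply (Sp) to the largest of the first $i$ collections whose ring maps to $\overline{\mathbb F}_{q_i}$. In this way, every finite collection is specialized consistently for almost all $i$. Multiplicities and Betti numbers are those over $\mathbb C$, so they do not depend on $i$.

Call $P\in\mathcal S$ *rational* if its specialization has a model over $\mathbb F_q$. In that case, choose a model and let $T_P$ be its trace function, viewed as a matrix. Composition of kernels becomes matrix multiplication. The matrix $T_{P^*}$ equals $T_P^\dagger$ up to a factor of modulus one, and (2) reads
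$$\operatorname{tr}(T_Q^\dagger T_P)=\delta_{PQ}+O(v^{-1}).\tag{3}$$

**Lemma 3.3.** *Let $P$ be rational.*

1. *For every rational $Q$ composable with $P$,*
$$T_PT_Q=\sum_R g_{PQ}^R\,v^{-\lambda(R)}\,T_R,\qquad g_{PQ}^R=O(1).\tag{4}$$
*The sum runs over the rational constituents $R$ of $P\circ Q$, and these satisfy $\lambda(R)\le\min(\lambda(P),\lambda(Q))$. We put $g^R_{PQ}=0$ for all other $R$.*
2. *There is a rational $U$ with $\lambda(U)\le\lambda(P)$ such that $|g_{Q^*P}^U|=\delta_{PQ}+O(v^{-1})$ for every rational $Q$ on the same space as $P$.*

*Proof.* (1) By Lemma 3.2(3), $R$ occurs only in perverse degrees $m\le-\lambda(R)$, and there it has weight at most $m$. Apply (1) and Lemma 3.2(2).

(2) Fix $i$ for the moment. For a constituent $R$ of $Q^*\circ P$, let $\gamma_Q^R$ be the number of its occurrences of weight $-\lambda(R)$. All of these lie in perverse degree $-\lambda(R)$, and all other occurrences have smaller weight.

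Over a finite extension $\mathbb F_{q'}$ every constituent has a model. Let $\nu_R$ be the number of Frobenius eigenvalues of weight $\lambda(R)$ on $H^*_c(\Delta,R)$. It does not depend on the model. By Lemma 3.2(4), all of these eigenvalues lie in degree $\lambda(R)$, and all others have smaller weight.

Pass to the extension of $\mathbb F_{q'}$ of degree $e$, and write $\lambda=\lambda(R)$. The coefficient of $T_R$ in $T_Q^\dagger T_P$ and the trace of $T_R$ are, respectively,
$$(-1)^{\lambda}q'^{-e\lambda/2}\Big(\sum_{k=1}^{\gamma_Q^R}\alpha_k^e+o(1)\Big)\qquad\text{and}\qquad(-1)^{\lambda}q'^{\,e\lambda/2}\Big(\sum_{k=1}^{\nu_R}\beta_k^e+o(1)\Big),$$
with $|\alpha_k|=|\beta_k|=1$. Let $e\to\infty$ along a sequence on which all $\alpha_k^e$ and $\beta_k^e$ tend to $1$. Taking the trace of $T_Q^\dagger T_P$ and using (2), we obtain
$$\sum_R\gamma_Q^R\,\nu_R=\delta_{PQ}.$$
The summands are non-negative integers. So there is a constituent $U$ of $P^*\circ P$ with $\gamma_P^U=\nu_U=1$, and $\gamma_P^R\nu_R=0$ for $R\ne U$. It also follows that $\gamma_Q^U=0$ for $Q\ne P$. There are finitely many candidates for $U$, so it is the same for almost all $i$.

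Back over $\mathbb F_q$, every rational $R$ satisfies
$$|g_{Q^*P}^R|\le\gamma_Q^R+O(v^{-1}),\qquad v^{-\lambda(R)}|\operatorname{tr}T_R|\le\nu_R+O(v^{-1}).$$
Expand $\operatorname{tr}(T_P^\dagger T_P)=1+O(v^{-1})$ by (4). Every $R\ne U$ contributes $O(v^{-1})$. Hence $U$ is rational and $|g_{P^*P}^U|=1+O(v^{-1})$. For $Q\ne P$, the assertion follows from $\gamma_Q^U=0$. ∎

### 3.3. Level and singular values

A sequence of matrices $A$ is *$j$-small* if, for every $\kappa>0$, one can write $A=L+E$ with $\operatorname{rk}L=O(q^j)$ and $\|E\|_2=O(q^{-\kappa})$. The constants may depend on $\kappa$. For $j=-1$ the rank condition forces $L=0$. A finite linear combination of $j$-small sequences with coefficients of size $q^{O(1)}$ is $j$-small.

Put $\varepsilon_j=q^{-1/2^{j+2}}$, so that $\varepsilon_j^2=\varepsilon_{j-1}$ and $\varepsilon_0^2=v^{-1}$.

**Proposition 3.4.** *For every $j\ge0$ and all rational $P,Q,R$ the following hold.*

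- **(a)** *If $\lambda(P)\ge j$, then $\|T_P\Pi\|_2^2=O\big(\varepsilon_j^2+\sqrt{\operatorname{rk}\Pi/q^j}\big)$, uniformly over orthogonal projections $\Pi$.*
- **(b)** *If $\lambda(P)\ge j$, there is a matrix $T_P'$ with $\operatorname{rk}(T_P-T'_P)=O(q^{j-1})$, $\|T_P-T_P'\|_2=O(\varepsilon_j)$ and $\|T_P'\|_4^2=O(v^{-j})$.*
- **(c)** *If $\lambda(R)=j<\max(\lambda(P),\lambda(Q))$, then $g_{PQ}^R=O(\varepsilon_j)$.*
- **(d)** *If $\lambda(P)=j$, then $T_P$ is $j$-small. In particular $\|T_P\|_1=O(v^j)$.*

*Proof.* We use induction on $j$ and assume all four statements for smaller indices.

(a) We have $\|T_P\Pi\|_2^2=\operatorname{tr}(\Pi T_P^\dagger T_P)$. Expand $T_P^\dagger T_P$ by (4). A term with $\lambda(R)<j$ contributes $O(\varepsilon_{j-1})$, by (c) and (d) for the index $\lambda(R)$. A term with $\lambda(R)\ge j$ contributes $O(v^{-j}\sqrt{\operatorname{rk}\Pi})$, by the Cauchy–Schwarz inequality. This proves (a).

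Taking $\Pi$ to be the projection onto the range of a matrix $L$, we deduce
$$|\operatorname{tr}(T_PL)|=O(\varepsilon_j\|L\|_2)\qquad\text{if }\lambda(P)\ge j\text{ and }\operatorname{rk}L=O(q^{j-1}).\tag{5}$$

(b) In the same expansion, the terms of level below $j$ are $(j-1)$-small. So $T_P^\dagger T_P=L+E$ with $\operatorname{rk}L=O(q^{j-1})$ and $\|E\|_2=O(v^{-j})$. Let $\Pi$ project onto the range of $L$, and put $T_P'=T_P(1-\Pi)$. Then $T_P'^\dagger T_P'=(1-\Pi)E(1-\Pi)$, which gives the bound on $\|T'_P\|_4^2$. The bound on $\|T_P\Pi\|_2$ is (a).

(c) Let $P,Q,W$ be rational kernels of level at least $j$ which can be composed cyclically. By (4) and (b),
$$v^jT_P'T_Q'=\sum_{\lambda(R)=j}g_{PQ}^RT_R+L+E,\qquad\operatorname{rk}L=O(q^{j-1}),\quad\|E\|_2=O(v^{-1}).$$
By (b), the left side has $2$-norm $O(1)$. Hence $\|L\|_2=O(1)$.

Multiply by $T'_W$ and take the trace. Replacing $T_W'$ by $T_W$ changes the result by $O(\varepsilon_j)$. By (5), the term $L$ contributes $O(\varepsilon_j)$. So (3) yields
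$$v^j\,\big|\operatorname{tr}(T_P'T_Q'T_W')\big|=\begin{cases}|g_{PQ}^{W^*}|+O(\varepsilon_j)&\text{if }\lambda(W)=j,\\ O(\varepsilon_j)&\text{if }\lambda(W)>j.\end{cases}\tag{6}$$
The left side is invariant under cyclic permutations of $(P,Q,W)$.

In (c) we may assume $\lambda(P),\lambda(Q)\ge j$, since otherwise $g_{PQ}^R=0$. Apply (6) first to $(P,Q,R^*)$ and then to a rotation of this triple which ends in a kernel of level above $j$. This proves (c).

(d) Let $\lambda(P)=j$, and take $U$ from Lemma 3.3(2). Since $|g^U_{P^*P}|=1+O(v^{-1})$, statement (c) for smaller indices forces $\lambda(U)=j$. For rational $Q$ of level $j$, apply (6) to $(P,U^*,Q^*)$ and to its rotation $(Q^*,P,U^*)$. This gives
$$|g_{PU^*}^Q|=|g_{Q^*P}^U|+O(\varepsilon_j)=\delta_{PQ}+O(\varepsilon_j).$$
Put $Z=v^jT_{U^*}/g_{PU^*}^P$. By (4),
$$T_PZ=T_P+\sum_{\lambda(Q)=j}\eta_QT_Q+B,$$
where the sum is finite, $\eta_Q=O(\varepsilon_j)$, and $B$ is $(j-1)$-small.

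As $\|Z\|_2^2=O(q^j)$, only $O(q^j)$ singular values of $Z$ exceed $\frac12$. So $Z=Z_0+Z_1$ with $\operatorname{rk}Z_0=O(q^j)$ and $\|Z_1\|_\infty\le\frac12$. Consequently
$$T_P=\Big(T_PZ_0-\sum_Q\eta_QT_Q-B\Big)(1-Z_1)^{-1},\qquad\|(1-Z_1)^{-1}\|_\infty\le2.$$
Suppose that every $T_Q$ of level $j$ is within $O(q^{-\kappa})$, in the $2$-norm, of a matrix of rank $O(q^j)$. The last identity shows that every $T_P$ of level $j$ is then within $O(\varepsilon_jq^{-\kappa})$ of such a matrix. The supposition holds for $\kappa=0$ by (3). Iterating, it holds for every $\kappa$. ∎

### 3.4. Rank, entropy and conormal geometry

Let $\varphi(x_N;y)$ be a formula in the language of rings. For each $i$ choose parameters $b_i$ over $\mathbb F_{q_i}$ such that $X=\varphi(\mathbb F_{q_i}^N;b_i)$ is non-empty. Fix $I\subseteq N$ and write $M=M_I(X)$.

The parameters define a complex tuple $b$, and we put $F_0=\mathbb Q(b)$. The $q_i$-power maps induce an automorphism $\Phi$ of $\mathbb C$, whose fixed field is pseudofinite and contains $F_0$.

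**Lemma 3.5.** *For a suitable $\mathcal S$ there are two finite expansions over rational kernels.*

1. *$M=\sum_Pc_PT_P$ with $c_P=O(q^n)$.*
2. *$M/\|M\|_2=\sum_Pa_PT_P+E$ with $\|E\|_2=O(\varepsilon_0)$ and $|a_P|$ independent of $i$. The numbers $\mu_j=\sum_{\lambda(P)=j}|a_P|^2$ are rational and sum to one. For fixed $b$, they depend only on the restriction of $\Phi$ to $\overline{F_0}$.*

*Proof.* Galois stratification [FJ] partitions $\mathbb A^N$ into smooth locally closed varieties over $F_0$. Each carries a finite étale Galois cover, with group $G$ say, and a conjugation-stable subset $\mathcal C\subseteq G$. These data depend only on $\varphi$ and $b$. For almost all $i$, a rational point of a stratum lies in $X$ exactly when its Frobenius class lies in $\mathcal C$.

Rational points lie only on those geometric components $Y$ of the strata which $\Phi$ fixes. Over such a $Y$, the cover has a geometric monodromy group $G_0\le G$, and the Frobenius elements lie in a coset $G_0\phi$. This coset is determined by $\Phi|_{\overline{F_0}}$.

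Let $f_Y$ be the indicator function of $\mathcal C$ on $G_0\phi$. It is invariant under conjugation by $G_0$. Write $f_Y=\sum_\chi e_\chi f_Y$, where $e_\chi$ are the central idempotents of the irreducible characters of $G_0$. The summand $e_\chi f_Y$ vanishes unless $\chi$ is $\phi$-invariant. In that case it is a multiple of an extension $\tilde\chi$ of $\chi$ to $\langle G_0,\phi\rangle$. The functions $\tilde\chi$ are orthonormal for the uniform measure on the coset.

Thus $M$ is a linear combination, with bounded coefficients, of trace functions of local systems $\mathcal L_{\tilde\chi}$ of weight zero on the varieties $Y$, extended by zero. Expanding these by (1) proves the first assertion.

For the second, let $\delta$ be the largest dimension of a $Y$ with $f_Y\ne0$. The components of smaller dimension contribute $O(v^{\delta-1})$ to $M$ in the $2$-norm. For $\dim Y=\delta$, put $P=\mathrm{IC}(\overline Y,\mathcal L_\chi)$. Distinct pairs $(Y,\chi)$ give distinct kernels.

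On $Y$, the matrix $T_P$ equals $v^{-\delta}\tilde\chi(\mathrm{Frob})$ up to a constant of modulus one. By the Chebotarev density theorem, this part of $T_P$ has squared norm $1+O(v^{-1})$. By (3), the rest of $T_P$ has norm $O(\varepsilon_0)$. We obtain the second expansion with
$$|a_P|^2=\|e_\chi f_Y\|^2\Big/\sum_{\dim Y'=\delta}\|f_{Y'}\|^2,$$
where the norms refer to the uniform measures on the cosets.

An automorphism of the coefficient field does not change singular supports. So the set of all $\chi$ for which $\mathrm{IC}(\overline Y,\mathcal L_\chi)$ has level $j$ is stable under Galois conjugation. The sum $e$ of their idempotents therefore lies in $\mathbb Q[G_0]$. Hence $\|ef_Y\|^2$ is rational, and so is $\mu_j$. ∎

**Theorem 3.6.** *Let $\varphi(x_N;y)$ be a formula in the language of rings. There are positive integers $C,p_0,m$ with the following property. Let $\mathbb F_q$ have characteristic at least $p_0$, let $X=\varphi(\mathbb F_q^N;b)$ be non-empty, and let $I\subseteq N$.*

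1. *There is an integer $0\le d\le\min(|I|,n-|I|)$ with*
$$C^{-1}q^d\le\operatorname{rk}M_I(X)\le Cq^d.$$
2. *There is a unique rational number $s$ of denominator at most $C$ with*
$$|S_X(I)-s\log q|\le C.$$
3. *For fixed $I$ and fixed parameters $b$ in a subfield $\mathbb F\subseteq\mathbb F_q$, the number $s$ depends only on $[\mathbb F_q:\mathbb F]$ modulo $m$.*

*Proof.* Suppose that the estimate in (1) or (2) fails for all choices of constants. Choose a counterexample for $C=p_0=i$ for each $i$. We may assume that $I$ is constant, and we are in the setting above. It therefore suffices to prove the two estimates along any such sequence, with constants independent of $i$.

(1) Use the first expansion of Lemma 3.5. Call $c_P$ *significant* if $|c_P|\ge q^{-\kappa}$ for some fixed $\kappa$. Since $M$ is a non-zero integer matrix, some coefficient is significant. Let $d$ be the largest level of a kernel with a significant coefficient.

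By Proposition 3.4(d), $M$ is $d$-small. So there is $r=O(q^d)$ such that all but $r$ singular values of $M$ are at most $q^{-1}$. All singular values are at most $q^{n/2}$. The product of the squares of the non-zero ones is, up to sign, a non-zero coefficient of the characteristic polynomial of $M^\dagger M$. It is therefore at least one. If $\operatorname{rk}M\ge r$, this gives
$$1\le q^{nr/2}\,q^{-(\operatorname{rk}M-r)}.$$
In either case $\operatorname{rk}M\le(1+n/2)\,r=O(q^d)$.

For the lower bound, let $A=\sum_{\lambda(P)=d}c_PT_P$, and let $c$ be the largest modulus of a coefficient in this sum. Then $\|A\|_2\ge c/2$ by (3). Since $M-A$ is $(d-1)$-small and $c$ is significant, we can write
$$A=L+E,\qquad\operatorname{rk}L\le\operatorname{rk}M+O(q^{d-1}),\qquad\|E\|_2\le c/4.$$
Let $\Pi$ project onto $(\ker L)^\perp$. Then $\|A\Pi\|_2\ge c/4$. Proposition 3.4(a) now gives
$$1=O\big(\varepsilon_d^2+\sqrt{\operatorname{rk}L/q^d}\big).$$
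Thus $\operatorname{rk}L$, and with it $\operatorname{rk}M$, is at least a positive constant times $q^d$.

(2) Use the second expansion, and put $A_j=\sum_{\lambda(P)=j}a_PT_P$. Then $\|A_j\|_2^2=\mu_j+O(v^{-1})$.

If $\lambda(P)\ne\lambda(Q)$, then every coefficient $g^R_{Q^*P}$ is $O(\varepsilon_n)$ by Proposition 3.4(c). Together with (4) and Proposition 3.4(d), this gives $\|T_Q^\dagger T_P\|_1=O(\varepsilon_n)$. Hence
$$\Big\|\rho_M-\sum_{\mu_j>0}\mu_j\,\rho_{A_j}\Big\|_1=O(\varepsilon_n).$$

Fix $j$ with $\mu_j>0$. By Proposition 3.4(d), the state $\rho_{A_j}$ is within $O(\varepsilon_n)$ in trace norm of a state of rank $O(q^j)$. By Proposition 3.4(b), it is also within $O(\varepsilon_n)$ of the state $\rho'$ of the matrix $\sum_{\lambda(P)=j}a_PT_P'$, and $\operatorname{tr}\rho'^2=O(q^{-j})$.

As $\varepsilon_n\log q\to0$, facts (E1) and (E3) give $S(\rho_{A_j})=j\log q+O(1)$. Then (E2) and (E3) give
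$$S_X(I)=\Big(\sum_jj\,\mu_j\Big)\log q+O(1).\tag{7}$$
This proves the estimate. Two distinct rational numbers of denominator at most $C$ differ by at least $C^{-2}$, so $s$ is unique once $p_0$ is large.

(3) Keep $C$ fixed, and suppose that the assertion fails for all $m$ and all large $p_0$. Then there are fields $\mathbb F_i$ of characteristic tending to infinity, parameters $b_i$ over them, and two extensions of each $\mathbb F_i$ whose degrees agree modulo $i!$ but whose values of $s$ differ.

The two sequences of extensions have the same algebraic closures and the same tuple $b$. Every element of $\overline{F_0}$ is represented by elements of bounded degree over $\mathbb F_i$. So the two automorphisms $\Phi$ agree on $\overline{F_0}$. By Lemma 3.5 the numbers $\mu_j$ agree, and (7) gives a contradiction. ∎

**Corollary 3.7.** *Let $V\subseteq\mathbb A^N$ be an absolutely irreducible variety over $\mathbb Q$, and put*
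$$s_V(I)=\dim\pi_I\big(\mathrm{SS}(\mathrm{IC}_V)\big)-|I|.$$
*Over all finite fields of sufficiently large characteristic,*
$$S_{V(\mathbb F_q)}(I)=s_V(I)\log q+O(1).$$
*If $V$ is smooth, then $s_V(I)=\dim\pi_I(T_V^*\mathbb A^N)-|I|$, and also $\operatorname{rk}M_I(V(\mathbb F_q))\asymp q^{s_V(I)}$.*

*Proof.* Stratify with trivial covers. The second expansion of Lemma 3.5 then has the single term $P=\mathrm{IC}_V$, and (7) applies. If $V$ is smooth, then $\mathrm{IC}_V$ is a shifted constant sheaf, and its singular support is the conormal bundle. In this case $M$ is exactly a multiple of $T_P$, so $d=\lambda(P)$ in the proof of Theorem 3.6(1). ∎

**Remark 3.8.** For smooth $V$, the dimensions $\dim\pi_I(T^*_V\mathbb A^N)$ are ranks in the algebraic matroid of the conormal bundle, with each coordinate grouped with its dual coordinate. They can be computed by elimination. No condition at infinity is needed.

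For example, let $V$ be the smooth hypersurface given by an absolutely irreducible polynomial $f(x,y)$ over $\mathbb Q$. Differentiating $(x,y,\theta)\mapsto(x,\theta f_x)$ on $V\times\mathbb A^1$ shows that the exponent is one less than the generic rank on $V$ of
$$\begin{pmatrix}0&f_y^{\mathsf T}\\ f_x&f_{xy}\end{pmatrix}.$$

The result can also be read as a statement about geometry.

**Corollary 3.9.** *For every absolutely irreducible $V\subseteq\mathbb A^N$ over $\mathbb Q$, the function $I\mapsto\dim\pi_I(\mathrm{SS}(\mathrm{IC}_V))$ is a polymatroid, even when the singular support is reducible.*

*Proof.* The function is monotone and vanishes on the empty set. Strong subadditivity [NC, Section 11.4] says that $S_X$ is submodular. Divide by $\log q$ and apply Corollary 3.7. ∎

**Example 3.10** (A line and a parabola). The configuration of Kaced and Romashchenko [KR], in the form studied in [Boe], contains a line $y=c_1x+c_0$ and a parabola $y=d_2x^2+d_1x+d_0$ which meet in two rational points. The set $X$ of such pairs is defined by requiring that $d_2\ne0$ and that
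$$D=(d_1-c_1)^2-4d_2(d_0-c_0)$$
is a non-zero square. The classical mutual information between the line and the parabola tends to one bit.

In Lemma 3.5, the trivial and the quadratic character each receive the share $\frac12$. The trivial character gives the constant sheaf, which has level $0$. The quadratic character is ramified along $D=0$, so its singular support contains the conormal variety of this divisor. That variety dominates $T^*\mathbb A^2$, since its covectors in the directions $(c_0,c_1)$ are the multiples of $(4d_2,\,2c_1-2d_1)$. So the level is $2$.

By (7), the entanglement entropy between the line and the parabola is $\log q+O(1)$ in large characteristic.

## 4. Arithmetic dependence and further questions

The entropy coefficient $s$ is determined by the action of Frobenius on the finite data of a Galois stratification. The rank exponent $d$ can depend on finer arithmetic.

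**Example 4.1** (Supersingular primes). Let $\mathcal E\subseteq\mathbb P^2$ be an elliptic curve over $\mathbb Q$, and put $a_q=q+1-|\mathcal E(\mathbb F_q)|$. Let $\Sigma_1$ be the set of $3\times3$ matrices $uw^{\mathsf T}$ with $[u]\in\mathcal E(\mathbb F_q)$ and $w\in\mathbb F_q^3$. Let $\Sigma_2=\mathrm{GL}_2(\mathbb F_q)$. Consider the relation
$$x-y\in(\Sigma_1\times\{0\})\cup(\{0\}\times\Sigma_2)$$
on $\mathbb F_q^{13}\times\mathbb F_q^{13}$.

At a frequency consisting of two invertible matrices, the first piece contributes $1-|\mathcal E(\mathbb F_q)|$ to the eigenvalue and the second contributes $q$. The eigenvalue is therefore $a_q$. So the rank is of order $q^{13}$ if $a_q\neq0$, and it is $O(q^{12})$ if $a_q=0$.

If $\mathcal E$ has no complex multiplication, the primes with $a_p=0$ form an infinite set [Elk] of density zero [Ser]. By [Ax], such a set is not the set of primes $p$ for which a first-order sentence holds in $\mathbb F_p$. Thus the rank exponent, unlike the dimension in [CDM], is not definable.

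Two questions remain open. The first is whether Theorem 3.6 holds in every characteristic. We used characteristic zero to construct a level function with the properties in Lemma 3.2. Definition 3.1 does not carry over as it stands. The Artin–Schreier kernel with trace function $\psi(xy)$ is a local system on the affine plane, so it would have level $0$, but its matrix has full rank.

The second question is which profiles $s_V$ occur. For smooth $V$, the formula in Corollary 3.7 is the entropy formula for a stabilizer state, applied to a general tangent space of the conormal bundle. Stabilizer entropies satisfy the Ingleton inequality [GW, LMRW]. For singular $V$, the profile is a pointwise maximum of such functions, one for each component of $\mathrm{SS}(\mathrm{IC}_V)$. We do not know whether this maximum can violate the Ingleton inequality. If it can, singular varieties would be a new source of examples for the quantum entropy region.
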